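# Learning Multi-Item Menus and Prices with Correlated Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples a seller needs to learn a near-optimal mechanism for $m$ items whose values may be arbitrarily correlated. The buyer has values in $[0,1]$ and takes up to $K$ items, and the seller may offer any menu of lotteries. We propose to select the empirically optimal menu and lower its prices by a heavy-tailed random discount. From $N$ samples, this loses $O(KN^{-1/m})$ revenue for every $m\ge3$, and we prove a matching lower bound. Both constants are absolute, so the sample complexity is $(\Theta(K)/\epsilon)^m$. For fixed $m$, earlier results placed it between $\epsilon^{-2}$ and $\epsilon^{-2m}$. For two items, we obtain the single-item rate $N^{-1/2}$ up to logarithms. Finally, we extend these exponents to several bidders and, for $m\geq 3$, determine the size of near-optimal menus up to a logarithm.

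## 1 Introduction

Sellers rarely know the distribution of their customers' valuations and must choose offers from past data. For one item, a posted price is optimal, and about $\epsilon^{-2}$ samples are necessary and sufficient to come within $\epsilon$ of its revenue. For several items, an optimal offer can be an infinite menu of priced lotteries. Polynomially many samples still suffice if the item values are independent (Gonczarowski & Weinberg, 2021).

In practice, values are correlated through income, taste and need. Dughmi et al. (2014) showed that correlation makes the sample complexity exponential in the number of items. To our knowledge, the rate of learning has remained unknown, even for two items. The obstacle is that revenue is discontinuous. A buyer who differs slightly from a sampled one may reject the offer intended for her and choose a much cheaper one. The standard remedy is a fixed discount, whose analysis turns an estimation error $\delta$ into a revenue loss $\sqrt\delta$.

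In this work, we find the minimax rate without any assumption on the correlation. Averaging over a random discount turns revenue into a combination of convex utility functions. A suitable heavy tail then lets the discount absorb the estimation error at every scale. As a result, the empirical revenue of any menu, minus a small term, is a lower confidence bound on the true revenue of its discounted version.

**Summary of Our Contributions.**

- We give an algorithm with regret $O(KN^{-1/m})$ for $m\ge3$ and $O(K\log^2(2N)/\sqrt N)$ for $m=2$. It solves one linear program of size polynomial in $N$ and $m$.
- We prove a lower bound of $\Omega(KN^{-1/m})$ for all $m\ge2$. For $m\ge3$, the bounds match up to an absolute constant, simultaneously in $N$, $m$ and $K$.
- We obtain the same exponent in $N$ for Bayesian incentive compatible auctions with several bidders.
- For $m\ge3$, we show that the worst-case size of an $\epsilon$-optimal menu is $(\Theta(K)/\epsilon)^m$, up to a factor $\log(K/\epsilon)$.

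## 2 Related Work

**Learning Mechanisms from Samples.** Single-parameter problems are well understood (Cole & Roughgarden, 2014; Huang et al., 2018; Guo et al., 2019). For several items, polynomial bounds are known under independence (Gonczarowski & Weinberg, 2021; Guo et al., 2021) and for graphical models (Brustle et al., 2020). In contrast, we allow every distribution on $[0,1]^m$.

The closest work is Dughmi et al. (2014). They prove an exponential lower bound for constant-factor approximation and upper bounds that scale as $\epsilon^{-O(m)}$. The best exponent we know of follows from the square-root continuity of revenue in transport distances (Rubinstein & Weinberg, 2015; Brustle et al., 2020; Cai et al., 2021). Combined with the convergence rate of empirical measures (Dudley, 1969), it gives $O(\epsilon^{-2m})$ samples for fixed $m\ge3$. For fixed $m$, we know of no earlier lower bound beyond the single-item $\Omega(\epsilon^{-2})$.

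**Menu Size.** Hart & Nisan (2019) show that $O(\epsilon^{-2m})$ menu entries suffice for fixed $m$. Gonczarowski (2018) shows that $\Omega(\epsilon^{-1/4})$ entries can be necessary, already for two independent items.

**Techniques.** Discounting to protect revenue is attributed to Nisan (see Balcan et al., 2008). Madarász & Prat (2017) discount profit margins, and Bergemann & Schlag (2011) hedge with random prices for one item. Our covering bound is a version of Bronshtein's (1976) with explicit dependence on the dimension. Our chaining follows the bracketing method of Birgé & Massart (1993), and our lower bound integrates along rays as in Armstrong (1996).

For several bidders, we borrow surrogate types (Hartline et al., 2011; Bei & Huang, 2011), online learning of their prices (Dughmi et al., 2017), and thinning of allocations (Alaei, 2011).

## 3 Problem Statement

There are $m\ge2$ items. The buyer's valuation $v\in V=[0,1]^m$ is drawn from an unknown distribution $D$. For an integer $1\le K\le m$, the set of lotteries is
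$$X=\{x\in[0,1]^m:\|x\|_1\le K\}.$$
Buying lottery $x$ at price $p$ gives utility $\langle v,x\rangle-p$. The case $K=1$ is a unit-demand buyer, and $K=m$ is an additive buyer.

**Definition 1 (Truthful mechanism).** A measurable map $(x,p):V\to X\times\mathbb R_{\ge0}$ is *truthful* if, for all $v,v'\in V$,
$$\langle v,x(v)\rangle-p(v)\ge\max\{0,\ \langle v,x(v')\rangle-p(v')\}.\tag{1}$$
Its revenue is $\mathrm{Rev}_D=\mathbb E_{v\sim D}\,p(v)$. The supremum over truthful mechanisms is $\mathrm{OPT}(D)$.

A *menu* is a finite list of entries $(x,p)\in X\times\mathbb R_{\ge0}$ that includes the null entry $(0,0)$. Letting the buyer choose her best entry gives a truthful mechanism. Ties go to the higher price and then follow a fixed order.

A policy $\pi$ maps $N$ independent samples from $D$, possibly at random, to a truthful mechanism. Its regret is
$$R^\pi(N,D)=\mathrm{OPT}(D)-\mathbb E[\mathrm{Rev}_D(\pi)].$$
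The goal is to minimize $\sup_DR^\pi(N,D)$. The sample complexity is the least $N$ for which this can be made at most $\epsilon$.

We write $D_N$ for the empirical distribution and $Df=\mathbb E_{v\sim D}f(v)$. The letters $c,C$, with or without numerical subscripts, denote positive absolute constants. Let
$$\varepsilon_N=\begin{cases}N^{-1/m},&m\ge3,\\ \log^2(2N)/\sqrt N,&m=2.\end{cases}$$

## 4 Algorithms and Regret Analyses

### 4.1 Empirical Menu Selection with Random-Discount Pricing: `EMS-RDP`

We first maximize empirical revenue subject to (1) on the sample points. This is a linear program with value $\mathrm{OPT}(D_N)$. Its solution gives a menu $\widehat{\mathcal M}$ with at most $N+1$ entries.

The discount has a base scale $\Delta=2^{-L}$ and a tail exponent $a$. Let $C_1$ be a sufficiently large constant.

- For $m\ge3$, set $a=5/4$ and let $\Delta$ be the least power of two that is at least $\min\{1,C_1N^{-1/m}\}$. Put $\xi=45\Delta$.
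- For $m=2$, set $a=1$ and let $\Delta$ be the least power of two that is at least $\min\{1,C_1\log(2N)/\sqrt N\}$. Put $\xi=7(L+1)\Delta$.

In both cases $\xi\le C\varepsilon_N$.

> **Algorithm 1** (`EMS-RDP`)
>
> 1. Compute the empirically optimal menu $\widehat{\mathcal M}$.
> 2. Draw $\ell\in\{0,\dots,L\}$ with $\Pr(\ell\le l)=(2^l\Delta)^a$. Then draw $\eta$ uniformly from $[0,2^{-\ell}]$.
> 3. Offer $\widehat{\mathcal M}$ with every price multiplied by $1-\eta$.

### 4.2 Regret Analysis of Algorithm 1 (`EMS-RDP`)

**Theorem 1.** For all $m\ge2$, $K$, $N$ and $D$, the policy $\pi$ of Algorithm 1 satisfies
$$R^\pi(N,D)\le CK\varepsilon_N.$$
Moreover, $\mathbb E[\mathrm{OPT}(D_N)]\le\mathrm{OPT}(D)+CK\varepsilon_N$.

*Proof sketch.* Appendix A.2 contains the full proof. Divide all amounts by $K$. Let $U_\eta(v)$ be the buyer's utility under discount $\eta$, and let $p(v,\eta)$ be the undiscounted price of her choice. Then
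$$\int_0^\sigma p(v,\eta)\,d\eta=U_\sigma(v)-U_0(v).$$
The average prices at consecutive scales therefore differ by a multiple of $w=\frac12(U_\sigma+U_0)-U_{\sigma/2}$. Convexity in $v$ gives these functions small entropy, and convexity in $\eta$ makes them nonnegative. Together, these facts yield
$$Dw-D_Nw\le(\Delta/\sigma)^a(Dw+\sigma^2)$$
uniformly over menus. The discount distribution is chosen to cancel the term proportional to $Dw$ at each scale. The remaining errors sum to $O(\xi)$. ∎

**Theorem 2.** For all $m\ge2$, $K$ and $N$, there is a distribution over priors $D$ such that every policy $\pi$ satisfies
$$\mathbb E_D[R^\pi(N,D)]\ge cKN^{-1/m}.$$

*Proof sketch.* Appendix A.3 contains the full proof. We construct a prior $P$ with an optimal mechanism whose utility is strongly convex on a set of constant probability. Let $D$ be uniform on $M$ random points from $P$, where $M$ is a large multiple of $N$. A seller who knows these points can give each isolated point a larger lottery and charge order $KM^{-1/m}$ more. Strong convexity keeps the other points from taking that offer. A learner sees too few of the points to do the same. ∎

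For $m\ge3$, the sample complexity thus lies between $(cK/\epsilon)^m$ and $\lceil(CK/\epsilon)^m\rceil$. This halves the previous exponent and shows that no further reduction is possible. For $m=2$, a factor $\log^2(2N)$ separates our regret bounds.

The theorems also cover $T$ i.i.d. buyers whose valuations are revealed after each sale. For $m\geq3$, the minimax cumulative regret is $\Theta(KT^{1-1/m})$. The upper bound follows by summing Theorem 1. The lower bound follows by applying Theorem 2, with $N=T$, to every round.

### 4.3 Empirical Auction Selection with Random-Discount Pricing: `EAS-RDP`

Now consider $n$ independent bidders, each with an arbitrary prior $D_i$ on $V$. The feasible allocations are
$$\mathcal X=\Big\{x\in\mathbb R_{\ge0}^{n\times m}:\ \textstyle\sum_ix_{ij}\le1,\ \sum_jx_{ij}\le K\Big\}.$$
A bidder's *interim rule* is her allocation and payment averaged over truthful opponents. An auction is Bayesian incentive compatible (BIC) if every interim rule satisfies (1). Here $\mathrm{OPT}(D)$ denotes the optimal BIC revenue.

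As in Dughmi et al. (2017) and Cai et al. (2021), the auction may keep some samples private, and interim rules average over them. We require that each bidder can be shown all samples from her own prior.

Discounts change what a bidder selects, and hence the supply left for her opponents. We control this effect by assigning costs to entries and discounting the margins. We split $3N$ sample profiles into three batches and set
$$B=n^2m,\qquad \zeta=C_2\sqrt{n\log(2nmN)/N},\qquad \kappa=n(\xi/B+\zeta),\qquad \beta=1-nm\kappa,$$
where $C_2$ is sufficiently large. If $\beta\le0$, we sell nothing.

> **Algorithm 2** (`EAS-RDP`)
>
> **1. Select an auction.** Let $\widehat D_i$ be bidder $i$'s empirical distribution in the first batch, with support $S_i$. Compute an optimal BIC auction on $\prod_iS_i$ for $\prod_i\widehat D_i$. Denote its allocation rule by $x$ and its interim rules by $(\hat x_i,\hat p_i)$. Put $\widehat R_i=\widehat D_i\hat p_i$. Bidder $i$'s base menu consists of the null entry and, for each $s\in S_i$, the entry $(\hat x_i(s),\hat p_i(s))$ with *label* $s$.
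>
> **2. Learn costs.** The *tests* of bidder $i$ are the functions $f(s)=x_{i'j}(s,s_{-i})$, for $i'\ne i$, $j\in[m]$ and $s_{-i}\in\prod_{l\ne i}S_l$. A choice with label $s$ and payment $p$ has gains
> $$g_0=(\widehat R_i-p)/K,\qquad g_f(s)=B(\widehat D_if-f(s)).$$
> For each bidder, run Hedge on these gains for $N$ rounds. In a round with weights $\lambda$:
>
> - Set $\phi(s)=\lambda_0^{-1}\sum_f\lambda_fg_f(s)$ and $\mathrm{cost}(s)=K(\phi(s)-\min\phi)$. Label the null entry with a minimizer of $\phi$.
> - Draw $\eta$ as in Algorithm 1. Replace the base price $p$ of each entry with label $s$ by $(1-\eta)p+\eta\,\mathrm{cost}(s)$.
> - Let the next valuation in the second batch choose an entry, and give the resulting gains to Hedge.
>
> **3. Collect choices.** Independently for each bidder, take the menu of a uniformly random round with a fresh $\eta$. Let $(y_i,p_i)$, with label $s_i$, be the best entry for her report. Repeat this independently for every profile in the third batch, which is kept private.
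>
> **4. Allocate.** Put $x'_{ij}=\beta x_{ij}+\kappa$. Let $Z_i$ be the multiset of the $N+1$ label profiles of $i$'s opponents, one actual and $N$ simulated. Let $\tilde x_i(s)$ be the average of $x_i'(s,\cdot)$ over $Z_i$. *Admit* bidder $i$ if $\tilde x_i(s)\ge\beta\hat x_i(s)$ coordinatewise for every $s\in S_i$. An admitted bidder pays $\beta p_i$ and receives item $j$ with probability
> $$x'_{ij}(s_1,\dots,s_n)\,\frac{\beta y_{ij}}{\tilde x_{ij}(s_i)}.$$
> Other bidders receive nothing and pay nothing.

### 4.4 Regret Analysis of Algorithm 2 (`EAS-RDP`)

**Theorem 3.** For all priors $D_1,\dots,D_n$, Algorithm 2 is exactly BIC and has regret at most
$$CK\left(n\,\varepsilon_N+n^{7/2}m\sqrt{\frac{\log(2nmN)}N}\right).$$

*Proof sketch.* Appendix A.4 contains the full proof. The inequality behind Theorem 1 holds simultaneously for all costs. Hedge therefore finds menus that nearly preserve both revenue and every test. Consequently, all bidders are admitted with high probability. Given $Z_i$, the actual opponent profile is uniform on $Z_i$. So an admitted bidder faces exactly her menu scaled by $\beta$. ∎

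Theorem 2 applies to this setting when all bidders but one have zero values. For fixed $n$ and fixed $m\ge3$, the minimax regret is therefore $\Theta(N^{-1/m})$. We do not claim that the dependence on $n$ is optimal.

## 5 Size of Near-Optimal Menus

Let $\mathrm{size}(\epsilon)$ be the least $k$ such that every single-buyer prior $D$ has a menu with at most $k$ entries and revenue at least $\mathrm{OPT}(D)-\epsilon$.

**Theorem 4.** For all $m\ge3$, $K$ and $0<\epsilon\le cK$,
$$\frac{(cK/\epsilon)^m}{\log(K/\epsilon)}\le\mathrm{size}(\epsilon)\le(CK/\epsilon)^m.$$

The proof is in Appendix A.5.

## 6 Conclusion

We showed that the minimax revenue loss from $N$ samples of $m\ge3$ correlated items is $\Theta(KN^{-1/m})$. Empirical optimization followed by a random discount attains this rate. The same exponent governs auctions with several bidders and the size of near-optimal menus. The logarithmic factors for two items and in Theorem 4 remain open, as does the optimal dependence on the number of bidders.

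## A Appendix

### A.1 Notation Table for the Proofs

In A.2, A.3 and A.5, we divide lotteries, prices, costs and $\epsilon$ by $K$. Then
$$[0,1/m]^m\subseteq X\subseteq\{x\ge0:\|x\|_1\le1\},$$
and all utilities and payments lie in $[0,1]$.

| Symbol | Meaning |
|---|---|
| $\mathcal U$ | the functions $U(v)=\max_{(x,p)\in\mathcal M}(\langle v,x\rangle-p)$ on $V$, over all menus $\mathcal M$ |
| $\mathcal F$ | a subset of $\mathcal U$ containing the zero function |
| $\mathcal W(\mathcal F)$ | the *nonnegative* functions $\frac12(f_1+f_2-f_3-f_4)$ with all $f_i\in\mathcal F\cup\{1\}$ |
| $H_j$ | entropy bounds: a nondecreasing sequence such that $\mathcal F\cup\{1\}$ splits into at most $e^{H_j}$ classes of sup-norm diameter at most $2\cdot4^{-j}$ |

Norms without a subscript are Euclidean.

### A.2 Proof of Theorem 1

We begin with the entropy of utility functions.

**Lemma 1.** For $\mathcal F=\mathcal U$, we may take $H_j=(50\cdot2^j)^m$.

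*Proof.* Fix a menu for each $U\in\mathcal U$, and use it to extend $U$ to $\mathbb R^m$. Define the Moreau envelope
$$F(z)=\min_{y\in\mathbb R^m}\Big\{U(y)+\frac{\|z-y\|^2}{2m}\Big\}.$$
Then $0\le F(z)\le\|z\|_\infty$, and $F$ is convex. The function $\|z\|^2/(2m)-F(z)$ is also convex, since it is a supremum of affine functions. By Jensen's inequality, every bounded random vector $Y$ with mean $z$ satisfies
$$0\le\mathbb EF(Y)-F(z)\le\frac{\mathbb E\|Y-z\|^2}{2m}.\tag{2}$$

Let $\mathcal Z$ be the union of the cubes $\nu+[0,1]^m$ over $\nu\in\mathbb Z_{\ge0}^m$ with $\|\nu\|_1\le2m$. There are $\binom{3m}m\le8^m$ such cubes.

Suppose that $v\in V$ chooses lottery $x$, and put $z=v+mx\in\mathcal Z$. Since $x$ is a subgradient of $U$ at $v$, the minimum defining $F(z)$ is attained at $y=v$. For any other $U'$ with envelope $F'$, this gives $U(v)-U'(v)\le F(z)-F'(z)$. By symmetry,
$$\sup_V|U-U'|\le\sup_{\mathcal Z}|F-F'|.\tag{3}$$

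Let $G_i=\mathcal Z\cap2^{-i}\mathbb Z^m$, so that $|G_i|\le(16\cdot2^i)^m$. Encode $U$ by the integers $\lfloor4^iF(z)\rfloor$ for $0\le i\le j$ and $z\in G_i$.

To bound the diameter of a class, round each coordinate of $z\in\mathcal Z$ without bias to an adjacent multiple of $2^{-j}$. The result $Y$ lies in $G_j$, and the right side of (2) is at most $4^{-j}/8$. Two envelopes with the same code thus differ by at most $\frac98 4^{-j}$ on $\mathcal Z$. By (3), the same bound holds for their utilities.

It remains to count the codes. Each integer at level $0$ has at most $2m+2$ values. For $i\ge1$, each $z\in G_i$ is the midpoint of two points $z\pm e\in G_{i-1}$ with $e\in\{0,2^{-i}\}^m$. By (2), the code at level $i-1$ confines $4^iF(z)$ to an interval of length $4.5$. Its floor therefore has at most six values. The logarithm of the number of codes is at most
$$(16\cdot2^j)^m\big(\log(2m+2)+2\log6\big).$$
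We add one class for the constant $1$. Since $\log(2m+2)+2\log6+1\le3^m$ for $m\ge2$, the lemma follows. ∎

The next lemma uses nonnegativity to improve on uniform convergence.

**Lemma 2.** Let $\mathcal F$ have entropy bounds $H_j$. For $a\in[1,3/2]$ and an integer $J\ge1$, define
$$\rho_j=\sqrt{\frac{8H_j+j+\log N}N},\qquad\Gamma=2^{-aJ}+\sum_{j=1}^J2^{-aj}\rho_j.$$
Suppose that $\rho_J\le1$ and $\Delta^a\ge34\Gamma$. Then, with probability at least $1-1/N$,
$$Dw-D_Nw\le(\Delta/\sigma)^a(Dw+\sigma^2)\quad\text{for all }w\in\mathcal W(\mathcal F)\text{ and }\sigma\ge\Delta.\tag{4}$$

*Proof.* Fix a representation of each $w$. At level $j$, the classes of its four components partition $\mathcal W(\mathcal F)$ into at most $e^{4H_j}$ classes of diameter at most $4^{1-j}$.

For $j\geq1$, let $w^{(j)}$ be the pointwise infimum of the class containing $w$. It is measurable because the functions are uniformly Lipschitz. Put $w^{(0)}=0$. Then
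$$0\le w^{(j)}\le w\le w^{(j)}+4^{1-j}.$$

The increment $\delta_j=w^{(j)}-w^{(j-1)}$ ranges over at most $e^{8H_j}$ functions. It satisfies $|\delta_j|\le\min\{w,b_j\}$, where $b_j=16\cdot4^{-j}$. By Jensen's inequality,
$$D\delta_j^2\le b_j^a\,D(w^{2-a})\le b_j^a(Dw)^{2-a}.$$

Apply Bernstein's inequality (Lemma 7) to every increment at level $j$, with $t=N\rho_j^2$. The total failure probability is at most $N^{-1}\sum_{j\geq1}e^{-j}\le1/N$. Outside this event, every $w$ satisfies
$$
\begin{aligned}
Dw-D_Nw&\le4^{1-J}+\sum_{j=1}^J\Big(\rho_j\sqrt{2D\delta_j^2}+\tfrac43b_j\rho_j^2\Big)\\
&\le12\,\Gamma(Dw)^{1-a/2}+22\Big(4^{-J}+\sum_{j=1}^J4^{-j}\rho_j^2\Big).
\end{aligned}
$$
Since $\rho_j\le1$ and $1\le2/a\le2$, the last bracket is at most
$$(2^{-aJ})^{2/a}+\sum_j(2^{-aj}\rho_j)^{2/a}\le\Gamma^{2/a}.$$
For $\sigma\ge\Delta\ge\Gamma^{1/a}$, we have $\Gamma^{2/a}\le\Gamma\sigma^{2-a}$. We also have $(Dw)^{1-a/2}\le\sigma^{-a}(Dw+\sigma^2)$. Substituting these bounds gives (4). ∎

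We analyze the discount with costs, which A.4 will need. Consider a menu with prices $p_o\in[0,1]$ and costs $c_o\ge0$, where the null entry has cost zero. The *margin* of entry $o$ is $\mu_o=p_o-c_o\le1$. Under discount $\eta\in[0,1]$, its price is
$$p_o-\eta\mu_o=(1-\eta)p_o+\eta c_o\ge0,$$
and its profit is $(1-\eta)\mu_o$. Let $U_\eta\in\mathcal U$ be the resulting utility function, and let $o(v,\eta)$ be the buyer's choice. Let $o^*(v)$ be any best entry for $v$ at $\eta=0$.

**Lemma 3.** Suppose that (4) holds with $\Delta=2^{-L}\le1$, and draw $\eta$ as in Algorithm 1. Every such menu with $U_\eta\in\mathcal F$ for all $\eta\in[0,1]$ satisfies
$$\mathbb E_{\eta,\,v\sim D}\big[(1-\eta)\mu_{o(v,\eta)}\big]\ge\mathbb E_{v\sim D_N}\big[\mu_{o^*(v)}\big]-7\Delta\sum_{i=0}^L2^{-(a-1)i}.\tag{5}$$

*Proof.* Put $\alpha_l=(2^l\Delta)^a$ and
$$\Sigma=\sum_{l=0}^L\alpha_l2^{-l}=\Delta\sum_{i=0}^L2^{-(a-1)i}.$$
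For fixed $v$, the function $\eta\mapsto U_\eta(v)$ is convex and has subgradient $\mu_{o(v,\eta)}$. Hence
$$r_l(v):=2^l\big(U_{2^{-l}}(v)-U_0(v)\big)$$
is the average of $\mu_{o(v,\eta)}$ over $\eta\in[0,2^{-l}]$. Also $r_L(v)\ge\mu_{o^*(v)}$, because the buyer can keep the entry $o^*(v)$.

For $l<L$, we have $r_l-r_{l+1}=2^{l+1}w_l$, where
$$w_l=\tfrac12(U_{2^{-l}}+U_0)-U_{2^{-l-1}}.$$
Convexity in $\eta$ gives $w_l\ge0$, so $w_l\in\mathcal W(\mathcal F)$. By (4) with $\sigma=2^{-l}$,
$$(1-\alpha_l)\,D(r_l-r_{l+1})\le D_N(r_l-r_{l+1})+2\alpha_l2^{-l}.$$
Next, $r_0=1-2w$, where $w=\frac12(1+U_0-U_1)$ lies in $\mathcal W(\mathcal F)$ and is at most $1$. By (4) with $\sigma=1$, we get $Dr_0\ge D_Nr_0-4\alpha_0$.

Since $\Pr(\ell>l)=1-\alpha_l$,
$$
\begin{aligned}
\mathbb E_{\eta,\,v\sim D}\,\mu_{o(v,\eta)}&=Dr_0-\sum_{l<L}(1-\alpha_l)\,D(r_l-r_{l+1})\\
&\ge D_Nr_L-4\alpha_0-2\Sigma\ \ge\ D_Nr_L-6\Sigma.
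\end{aligned}
$$
Finally, $(1-\eta)\mu_o\ge\mu_o-\eta$ and $\mathbb E\eta\le\Sigma/2$. ∎

The error term in (5) is at most $45\Delta$ when $a=5/4$, and equals $7(L+1)\Delta$ when $a=1$. With the parameters of Algorithm 1, it is thus at most $\xi$.

**Lemma 4.** If $\xi<1$, then the parameters of Algorithm 1 satisfy (4) for $\mathcal F=\mathcal U$ with probability at least $1-1/N$.

*Proof.* Let $J$ be the largest integer with $(300\cdot2^J)^m\le N$. Then $2^{-J}\le600N^{-1/m}$. Since $\Delta<1$, taking $C_1\ge600$ ensures $J\ge1$. By Lemma 1, for $1\le j\le J$,
$$\frac{8H_j+j}N\le\frac{9(50\cdot2^j)^m}{(300\cdot2^J)^m}\le\frac14\,2^{-m(J-j)}.\tag{6}$$
Hence $\rho_J\le1$, and
$$\Gamma\le2^{-aJ}\Big(1+\sum_{i=0}^{J-1}2^{(a-m/2)i}\Big)+\sqrt{\frac{\log N}N}.$$
If $m\ge3$, then $a-m/2\le-1/4$, and the last term is at most $2N^{-5/12}\le2N^{-a/m}$. So $\Gamma\le CN^{-a/m}$. If $m=2$, then $\Gamma\le C\log(2N)/\sqrt N$. In both cases, a large enough absolute $C_1$ gives $\Delta^a\ge34\Gamma$, and Lemma 2 applies. ∎

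We now finish the proof. If $\xi\ge1$, both claims are trivial because revenues lie in $[0,1]$. Otherwise, apply Lemmas 3 and 4 to $\widehat{\mathcal M}$ with zero costs:
$$\mathbb E[\mathrm{Rev}_D(\pi)]\ge\mathbb E[\mathrm{OPT}(D_N)]-\xi-1/N.$$
The left side is at most $\mathrm{OPT}(D)$, which proves the second claim. The empirical revenue of any fixed mechanism is unbiased, so $\mathbb E[\mathrm{OPT}(D_N)]\ge\mathrm{OPT}(D)$. This proves the first claim. ∎

### A.3 Proof of Theorem 2

Let $h(v)=\max_{x\in X}\langle v,x\rangle$. Draw $y$ uniformly from $[0.9,1]^m$ and put $\theta=y/h(y)$. Since $0.9\le h(y)\le1$, every coordinate of $\theta$ lies in $[0.9,1/0.9]$.

Independently, draw $t\in[1/4,1/2]$ with $\Pr(t\ge z)=1/(4z)$ for $z$ in this interval. Thus $t$ has density $1/(4t^2)$ on $[1/4,1/2)$ and an atom of mass $1/2$ at $1/2$. Let $P$ be the law of $v=t\theta\in V$. Note that $h(v)=t$.

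Define the convex functions
$$q(v)=\frac{\|v\|^2}{2m}-\frac1{25},\qquad u(v)=\max\Big\{0,\ q(v),\ h(v)-\frac38\Big\}.$$
According to which term attains the maximum, let $x_0(v)$ be $0$, $v/m$, or a maximizer in the definition of $h(v)$. Then $x_0(v)\in X$ is a subgradient of $u$ at $v$. With $p_0(v)=\langle v,x_0(v)\rangle-u(v)\ge0$, the mechanism $(x_0,p_0)$ is truthful.

On the support of $P$, we have $0.81t^2\le\|v\|^2/m\le t^2/0.81$. Direct substitution gives three facts:

- If $t=1/4$, then $u(v)=0$.
- If $t=1/2$, then $q(v)<1/8$, so $u(v)=1/8$ and $p_0(v)=3/8$.
- If $t\in[1/3,3/8]$, then $q(v)>0\ge h(v)-3/8$, so $u(v)=q(v)$ and $x_0(v)=v/m$. This event has probability $1/12$.

**Lemma 5.** $\mathrm{OPT}(P)=Pp_0=1/4$.

*Proof.* Condition on $\theta$. Any truthful mechanism restricts to a truthful single-item mechanism with value $t$ and allocation $\langle\theta,x(t\theta)\rangle\in[0,1]$. By Lemma 9, its revenue is at most $\sup_zz\Pr(t\ge z)=1/4$.

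Now put $g(t)=u(t\theta)$. For almost every $t$, we have $p_0(t\theta)=tg'(t)-g(t)$. Therefore
$$\mathbb E[p_0\mid\theta]=\frac14\Big[\frac{g(t)}t\Big]_{1/4}^{1/2}+\frac12\cdot\frac38=\frac1{16}+\frac3{16}=\frac14.\qquad∎$$

**Lemma 6.** Let $P_M$ be the empirical distribution of $M$ independent draws $v^1,\dots,v^M$ from $P$. With $c_0=1/64000$,
$$\mathbb E[\mathrm{OPT}(P_M)]\ge\tfrac14+c_0M^{-1/m}.$$

*Proof.* Put $\gamma=M^{-1/m}/400$. Call $v^i$ *isolated* if $h(v^i)\in[1/3,3/8]$ and $\|v^l-v^i\|\ge\gamma\sqrt m$ for all $l\ne i$.

Fix a value of $v^i$ with $h(v^i)\in[1/3,3/8]$, and let $\mathcal B$ be the ball of radius $\gamma\sqrt m$ around it. The coordinates of $v^i$ are at most $5/12$. A draw with $t=1/2$ has all coordinates at least $0.45$, so it lies outside $\mathcal B$.

Any other draw has the form $by$ with $b=t/h(y)\in[1/4,5/9]$. Given $y$, this part of the law of $b$ has density at most $4$. The density of $y$ is $10^m$, and $\mathrm{vol}(\mathcal B)\le(\sqrt{2\pi e}\,\gamma)^m\le(5\gamma)^m$. Hence
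$$P(\mathcal B)\le\int_{1/4}^{5/9}4\cdot10^mb^{-m}\,\mathrm{vol}(\mathcal B)\,db\le2(200\gamma)^m\le\frac1{2M}.$$
By a union bound, each point is isolated with probability at least $1/24$.

Restrict $(x_0,p_0)$ to the $M$ points. For each isolated point $v$, change its lottery to
$$x=\frac1m\Big(v+\frac\gamma2\mathbf1\Big)\in[0,1/m]^m\subseteq X,$$
and raise its price so that its utility remains $u(v)=q(v)$. The price rises by at least $0.15\gamma$, since all coordinates of $v$ are at least $0.3$.

Any other sample point $v'$ satisfies
$$\gamma\langle\mathbf1,v'-v\rangle\le\gamma\sqrt m\,\|v'-v\|\le\|v'-v\|^2.$$
It follows that
$$u(v')\ge q(v')=q(v)+\frac{\langle v,v'-v\rangle}m+\frac{\|v'-v\|^2}{2m}\ge u(v)+\langle x,v'-v\rangle.$$
The right side is the utility of the new entry to $v'$. So (1) still holds on the sample. By Lemma 5, the expected empirical revenue is at least $1/4+0.15\gamma/24=1/4+c_0M^{-1/m}$. ∎

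**The case $m\ge3$.** Take $D=P_M$ with $M=AN$, for an integer $A$ chosen below. Generate the learner's sample by drawing $N$ uniform indices from $[M]$. Let $I$ be the set of distinct indices drawn, and let $P_I$ be uniform on $(v^i)_{i\in I}$.

Condition on the indices, these points and the learner's randomness. Its mechanism is then fixed, and the other points are still independent draws from $P$. Its conditional expected revenue on $D$ is therefore at most
$$\frac{|I|}M\,\mathrm{OPT}(P_I)+\Big(1-\frac{|I|}M\Big)\frac14.$$
The second claim of Theorem 1 gives $\mathbb E[\mathrm{OPT}(P_I)\mid I]\le1/4+C|I|^{-1/m}$. So the learner's expected revenue is at most $1/4+CN^{1-1/m}/M$. By Lemma 6,
$$\mathbb E_D[R^\pi(N,D)]\ge\big(c_0A^{-1/3}-C/A\big)N^{-1/m}.$$
A large enough absolute constant $A$ makes the bracket positive.

**The case $m=2$.** The usual two-point argument suffices. Let $v=t\mathbf1$ with $t\in\{1/2,1\}$ and $\Pr(t=1)=1/2\pm\delta$. Here $\delta=1/(8\sqrt N)$, and the sign is uniform.

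For a truthful mechanism, put $z=\langle\mathbf1,x(\mathbf1/2)\rangle\in[0,1]$. By (1), the low type pays at most $z/2$ and the high type at most $1-z/2$. The revenue is thus at most $1/2\pm\delta(1-z)$, while posted prices earn $1/2+\delta$ and $1/2$, respectively. The two regrets are at least $\delta z$ and $\delta(1-z)$.

The two sample laws have Kullback–Leibler divergence at most $11N\delta^2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The average regret is therefore at least $\delta/4$. ∎

### A.4 Proof of Theorem 3

We use the original units in this subsection. Note that $1-\beta=\xi+B\zeta$. If $\beta\le0$, the bound is trivial because $\mathrm{OPT}(D)\le nK$. So assume $\beta>0$, which implies $\xi<1$ and $nm\zeta<1$.

**Feasibility and incentives.** The allocation $x'$ is a convex combination of $x$ and the feasible matrix with all entries $1/(nm)$. We have $y_i\in\{0,\hat x_i(s_i)\}$, so an admitted bidder has $\beta y_{ij}/\tilde x_{ij}(s_i)\le1$. The final allocation is thus below $x'$ and lies in $\mathcal X$.

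Condition on the first two batches. Let $Q_i$ be the law of the label chosen in Step 3 by $v_i\sim D_i$. If bidder $i$'s opponents are truthful, the $N+1$ profiles forming $Z_i$ are i.i.d. from $Q_{-i}=\prod_{l\ne i}Q_l$. They are independent of her report, her menu and her own samples.

Given $Z_i$, the actual opponent profile is therefore uniform on $Z_i$. Admission is determined by $Z_i$. If she is admitted, her conditional expected allocation is exactly $\beta y_i$, and her payment is $\beta p_i$. Her interim rule is thus a mixture of scaled menus and the null mechanism, with weights that do not depend on her report. It satisfies (1).

**Revenue of the empirical auction.** Take any BIC auction for $D$, with allocation rule $x^*$ and interim rules $(\bar x_i,\bar p_i)$. Fix $i$, $j$ and a sampled type $s$ of bidder $i$. The quantity $\mathbb E_{\widehat D_{-i}}x^*_{ij}(s,\cdot)$ has mean $\bar x_{ij}(s)$. It changes by at most $1/N$ when one opponent sample changes.

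By McDiarmid's inequality and a union bound, with probability at least $1-1/N$, each of these quantities is at least $\bar x_{ij}(s)-\zeta$. On this event, the feasible rule with entries $(1-nm\zeta)x^*_{ij}+\zeta$ has interim allocations at least $(1-nm\zeta)\bar x_i$ under $\widehat D$. Scale each entry down by a factor depending only on $(i,j,s_i)$ to obtain equality, and charge $(1-nm\zeta)\bar p_i$. The result is BIC for $\widehat D$ on $\prod_iS_i$. Hence
$$\mathbb E\sum_i\widehat R_i\ge\mathrm{OPT}(D)-nK(nm\zeta+1/N).\tag{7}$$

**The learned menus.** Fix bidder $i$, and suppose that the event of Lemma 4 holds for $(D_i,\widehat D_i)$. For $s\in S_i$, the entry $(\hat x_i(s),\hat p_i(s))$ is a best entry of the base menu. Apply Lemma 3 in any round of Step 2. The constant $\min\phi$ cancels and $\widehat D_i\phi=0$, so
$$\mathbb E[p/K-\phi(s)]\ge\widehat R_i/K-\xi.$$
Here $(p,s)$ is the payment and label chosen in that round, and the expectation is conditional on the past. Multiplying by $\lambda_0\le1$ gives
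$$\mathbb E\Big[\lambda_0g_0+\sum_f\lambda_fg_f\Big]\le\xi.\tag{8}$$

There are $d\le1+nmN^{n-1}$ experts, so $\log d\le n\log(2nmN)$. All gains lie in $[-B,B]$. For each expert, consider its gain minus the weighted gain. By Lemma 8, these differences sum to at most $B\sqrt{2N\log d}$.

By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-1/N$, their conditional means sum to at most $NB\zeta$ for every expert. Together with (8), each expert's conditional mean gain averages to at most $\xi+B\zeta$ over the rounds. Step 3 uses a uniformly random round, so
$$\mathbb E\,p_i\ge\widehat R_i-K(\xi+B\zeta),\qquad Q_if\ge\widehat D_if-(\xi/B+\zeta)\quad\text{for every test }f.\tag{9}$$
These inequalities hold for all bidders with probability at least $1-2n/N$ over the first two batches.

**Admission.** Assume (9), and fix $i$, $j$ and $s\in S_i$. Replace $\widehat D_l$ by $Q_l$ for one opponent $l$ at a time. With all other labels fixed, $x_{ij}$ is a test of bidder $l$. Therefore
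$$\mathbb E_{Q_{-i}}x_{ij}(s,\cdot)\ge\hat x_{ij}(s)-(n-1)(\xi/B+\zeta).$$
By Hoeffding's inequality and a union bound, with probability at least $1-1/N$, every corresponding average over $Z_i$ is at least $\hat x_{ij}(s)-\kappa$. Then
$$\tilde x_{ij}(s)\ge\beta(\hat x_{ij}(s)-\kappa)+\kappa\ge\beta\hat x_{ij}(s),$$
so all bidders are admitted.

Each $p_i$ lies in $[0,K]$. Scaling by $\beta$ thus loses at most $K(\xi+B\zeta)$ per bidder. The expected revenue is at least
$$\mathbb E\sum_i\widehat R_i-2nK(\xi+B\zeta)-nK\,\frac{2n+1}N.$$
Combining this with (7) and $\xi\le C\varepsilon_N$ proves the theorem. ∎

### A.5 Proof of Theorem 4

**Upper bound.** Apply Theorem 1 with $N=\lceil(C/\epsilon)^m\rceil$. Some realization of the sample and the discount gives an $\epsilon$-optimal menu. It has at most $N+1$ entries, and enlarging $C$ gives the claim.

**Lower bound.** Let $P$ and $c_0$ be as in A.3, and put $M=\lfloor(c_0/(4\epsilon))^m\rfloor$. Taking $\epsilon$ small makes $M^{1/m}$ exceed any given absolute constant. Let $J\ge1$ be the largest integer with $(300\cdot2^J)^m\le M$.

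For absolute constants $i_0\in\mathbb N$ and $\omega\in(0,1/4]$ chosen below, put $J'=J+i_0$. Suppose that the integer $k$ satisfies
$$1\le k\le\frac{\omega M}{41m^2J'}.\tag{10}$$
We show that $k$ entries do not suffice.

Entries priced above $1$ are never bought, so we may discard them. Let $\mathcal F$ consist of the utilities of menus with at most $k$ entries and prices in $[0,1]$. This family of menus is closed under discounts with zero costs.

Pad each menu to $k$ entries and round all its numbers down to multiples of $4^{-j}/m$. This splits $\mathcal F\cup\{1\}$ into at most $(m4^j+2)^{(m+1)k}\le e^{5m^2kj}$ classes of diameter at most $2\cdot4^{-j}$. Together with Lemma 1, we may take
$$H_j=\min\{(50\cdot2^j)^m,\ 5m^2kj\}.$$

Apply Lemma 2 to $P$ with sample size $M$, depth $J'$ and $a=5/4$. By (6) and (10), for all $1\leq j\le J'$,
$$\frac{8H_j+j}M\le\min\{\omega,\ 2^{-3(J-j)}\}.$$
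Thus $\rho_{J'}\le1$ and
$$\Gamma\le2^{-aJ}\Big(2^{-ai_0}+\sum_{i\in\mathbb Z}2^{ai}\min\{\sqrt\omega,\ 2^{-3i/2}\}\Big)+\sqrt{\frac{\log M}M}.$$
The series tends to zero as $\omega\to0$, by dominated convergence. We have $2^{-J}\le600M^{-1/m}$, and the last term is at most $M^{-a/m}M^{-1/12}\sqrt{\log M}$. We can therefore fix $i_0$, $\omega$ and the upper limit on $\epsilon$, independently of $m$, so that
$$34\Gamma\le\big(c_0M^{-1/m}/360\big)^a\qquad\text{and}\qquad1/M\le c_0M^{-1/m}/4.$$

Let $\Delta$ be the least power of two that is at least $c_0M^{-1/m}/360$. By Lemma 5, a discounted menu earns at most $1/4$ on $P$. By Lemmas 2 and 3, with probability at least $1-1/M$, every menu with at most $k$ entries then earns at most $1/4+45\Delta$ on $P_M$. Hence
$$\mathbb E\sup_{|\mathcal M|\le k}\mathrm{Rev}_{P_M}(\mathcal M)\le\frac14+\frac{c_0}2M^{-1/m}.$$
By Lemma 6, there is a realization of $P_M$ on which every such menu loses at least $\frac{c_0}2M^{-1/m}\ge2\epsilon$.

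Finally, $J'\le C\log(1/\epsilon)$ and $m^2\le4^m$. The right side of (10) is therefore at least $(c/\epsilon)^m/\log(1/\epsilon)$. ∎

### A.6 Necessary Lemmas

**Lemma 7 (Concentration; see Boucheron et al., 2013, and Cesa-Bianchi & Lugosi, 2006).** For $t>0$, each of the following holds with probability at least $1-e^{-t}$.

- *Bernstein.* For a fixed function with $|g|\le b$, we have $Dg-D_Ng\le\sqrt{2t\,D(g^2)/N}+4bt/(3N)$.
- *Azuma–Hoeffding.* For adapted variables $Y_1,\dots,Y_N$ in an interval of length $b$, we have $\sum_i(\mathbb E[Y_i\mid\text{past}]-Y_i)\le b\sqrt{Nt/2}$.
- *McDiarmid.* If a function $f$ of $r$ independent variables changes by at most $b$ when one variable changes, then $\mathbb Ef-f\le b\sqrt{rt/2}$.

**Lemma 8 (Hedge; Theorem 2.2 in Cesa-Bianchi & Lugosi, 2006).** Consider $d$ experts with gains in $[-B,B]$ over $N$ rounds. Suitably tuned exponential weights uses strictly positive probability vectors. Its total weighted gain is at least that of the best expert minus $B\sqrt{2N\log d}$.

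**Lemma 9 (Posted prices; Myerson, 1981).** For one buyer with a bounded value $t\ge0$ for one item, every truthful mechanism has expected revenue at most $\sup_{z\ge0}z\Pr(t\ge z)$.
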